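# Maximal monotone bifunctions whose operators have a non-dense domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a maximal monotone bifunction on a convex subset $C$ of a reflexive space, convex in its second variable. Hadjisavvas and Khatibzadeh proved that the domain of the associated operator $A^F$ is dense in $C$ if each $F(x,\cdot)$ is lower semicontinuous at one point. We determine what can happen without this assumption in a separable infinite-dimensional Hilbert space $H$. Let $C$ be a Hilbert space $V\ne H$, densely and continuously embedded in $H$, and let each $F(x,\cdot)$ be continuous in the norm of $V$. The possible closures of $D(A^F)$ are then exactly the closed convex sets $K$ that satisfy $\overline{K\cap V}=K$ and lie neither in $V$ nor in a closed hyperplane. Some of these sets are compact. Each is attained with $A^F$ equal to the part in $H$ of a Lipschitz monotone operator from $V$ to $V^*$. A linear bound for the $V$-norm of $x$ in terms of the $H$-norm of $A^F(x)$ forces density, but no superlinear bound does. For $C=H$, the possible closures are exactly the closed convex sets lying in no closed hyperplane. When $C$ is closed, Borel measurability can replace lower semicontinuity in the density theorem.

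*Keywords:* Monotone bifunctions; Maximal monotone operators; Saddle functions; Gelfand triples

*AMS Subject Classification:* 47H05; 47J20; 49J40; 46N10

## 1 Introduction

Let $C$ be a nonempty subset of a real reflexive Banach space $X$. A bifunction on $C$ is a function $F:C\times C\to\mathbb R$ that vanishes on the diagonal. It is monotone if $F(x,y)+F(y,x)\le0$ for all $x,y\in C$. Such functions describe the equilibrium problems of Blum and Oettli [1]. As in [2, 3], put
$$A^F(x)=\{x^*\in X^*:\ \forall y\in C,\ F(x,y)\ge\langle x^*,y-x\rangle\}$$
for $x\in C$, and $A^F(x)=\emptyset$ otherwise. If $F$ is monotone, then so is $A^F$. Hadjisavvas and Khatibzadeh [3] call a monotone $F$ maximal monotone when $A^F$ is maximal monotone.

A main theme of [3] is that maximality ties $C$ to $D(A^F)$. By [3, Proposition 4.1], a maximal monotone bifunction satisfies
$$C\subseteq\overline{D(A^F)}\tag{1}$$
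if each $F(x,\cdot)$ is bounded below along convergent sequences of points of $C$. By [3, Corollary 4.3], it suffices that $C$ be convex and that each $F(x,\cdot)$ be convex and lower semicontinuous (l.s.c.) at a single point.

Maximality and local boundedness of bifunctions were studied further in [4–6]. The closest later result is due to Bianchi, Hadjisavvas and Pini [7, Theorem 5], who continue work of Krauss [8]. They associate a closed saddle function with each representative function of a maximal monotone operator $T$, and show that its domain lies in $\overline{\mathrm{co}}\,D(T)$. Their result, too, rests on semicontinuity.

We ask whether convexity of $F(x,\cdot)$ is enough for (1), as it is in finite dimensions. One case of the question arises in the variational approach to differential equations. Given a Gelfand triple $V\subseteq H\subseteq V^*$ and a monotone operator $S:V\to V^*$, let $C=V$ and $F(x,y)=(Sx)(y-x)$. The operator $A^F$, computed in $H$, is the *part of $S$ in $H$*, that is, the restriction of $S$ to $\{x\in V:Sx\in H\}$. For continuous coercive $S$, this part is classically maximal monotone and densely defined (see [9, 10]). We show that without coercivity it can be maximal monotone and have a relatively compact domain, even when $S$ is Lipschitz. We know of no earlier counterexample to (1) with $C$ and all $F(x,\cdot)$ convex.

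Section 2 contains sufficient conditions for (1) and restrictions on $\overline{D(A^F)}$. In Section 3 we construct convex functions whose gradients have a prescribed closed range and a linear left inverse that is bounded on $V$. Section 4 contains the main result: for each triple of the kind fixed below, the restrictions of Section 2 are the only ones, and the growth condition found there is sharp. Section 5 treats $C=H$.

The construction adds many small convex terms whose gradients can be recovered from their sum. This idea is borrowed from Read's norm [11] and its development in [12]. Here the recovery must be carried out by a bounded operator on a given space, while the gradient stays in a given convex set.

Throughout, $H$ is a separable infinite-dimensional real Hilbert space, identified with its dual, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Except in Proposition 2.1, closures, gradients and the operator $A^F$ refer to $H$. By $V$ we denote a dense linear subspace of $H$, **different from $H$**, which is a Hilbert space for an inner product $(\cdot,\cdot)_V$ whose norm satisfies $\|\cdot\|\ge|\cdot|$. Closed balls of $V$ are weakly compact in $V$. Hence they are closed in $H$, and a bounded sequence of $V$ that tends to $0$ in $H$ tends to $0$ weakly in $V$.

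We use the following standard facts [9]. If $T$ is maximal monotone in $H$, then $\overline{D(T)}$ is convex. For $x\in H$ and $0<\lambda\le1$, the points $x_\lambda=(I+\lambda T)^{-1}x$ exist and form a bounded set. If $\phi$ is proper, convex and l.s.c., then $\partial\phi$ is maximal monotone, $(\partial\phi)^{-1}=\partial\phi^*$, and $\operatorname{dom}\phi\subseteq\overline{D(\partial\phi)}$.

## 2 Restrictions on the domain

On a closed set, measurability can take the place of semicontinuity. The proof is an automatic boundedness argument of a familiar kind; compare [13].

**Proposition 2.1** *Let $C$ be a closed convex subset of a reflexive Banach space. If $F$ is a maximal monotone bifunction on $C$ and each $F(x,\cdot)$ is convex and Borel measurable, then $C=\overline{D(A^F)}$.*

*Proof* By [3, Proposition 4.1], it suffices to show that a convex Borel function $f:C\to\mathbb R$ is bounded below on bounded sets. We may assume $0\in C$. Suppose that $(x_n)_{n\ge1}$ is a bounded sequence in $C$ with $f(x_n)\le-4^n$.

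The formula $u(t)=\sum_n2^{-n}t_nx_n$ defines a continuous map from $\{0,1\}^{\mathbb N}$ into $C$. For large $M$, the set
$$E=\{t:\ f(u(t))\le M,\ f(u(t)/2)\ge-M\}$$
has measure greater than $1/2$ for the uniform product measure. Changing the $n$th coordinate preserves this measure. So there are $t,t'\in E$ that differ only in that coordinate, with $t_n=0$. Since $u(t')/2=\frac12u(t)+2^{-n-1}x_n$, convexity gives
$$-M\le \tfrac12M-2^{n-1}+\tfrac12|f(0)|.$$
This is false for large $n$. □

Now let $F$ be a maximal monotone bifunction on $C\subseteq H$, and put $x_\lambda=(I+\lambda A^F)^{-1}x$. From $(x-x_\lambda)/\lambda\in A^F(x_\lambda)$ we obtain, as in [3],
$$\forall x\in C,\qquad |x-x_\lambda|^2\le\lambda F(x_\lambda,x)\le-\lambda F(x,x_\lambda).\tag{2}$$

**Proposition 2.2** *If $C$ is dense in $H$ and $F$ is a maximal monotone bifunction on $C$, then $D(A^F)$ lies in no closed hyperplane.*

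*Proof* Suppose that $\langle v,\cdot\rangle$ is constant on $D(A^F)$, and take $(y,y^*)\in\operatorname{gr}A^F$. Maximality gives $y^*+tv\in A^F(y)$ for all real $t$. Thus $F(y,x)\ge\langle y^*+tv,x-y\rangle$ for all $t$ and all $x\in C$. Hence $v\perp C-y$, so $v=0$. □

**Proposition 2.3** *Let $F$ be a maximal monotone bifunction on $V$, with each $F(x,\cdot)$ convex and $\|\cdot\|$-continuous. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\liminf_{t\to\infty}\omega(t)/t<\infty$. Assume that for every $r>0$ there is a constant $a_r$ such that*
$$\|y\|\le a_r\bigl(1+\omega(|y^*|)\bigr)\quad\text{whenever }(y,y^*)\in\operatorname{gr}A^F,\ |y|\le r.$$
*Then $\overline{D(A^F)}=H$.*

*Proof* Fix $x\in V$, and choose $r>0$ such that $|x_\lambda|\le r$ and $|x-x_\lambda|\le r$ for $0<\lambda\le1$. Take $t_n\to\infty$ with $t_n\ge r$ and $\omega(t_n)/t_n$ bounded, and set $\lambda_n=r/t_n$. Then $\|x_{\lambda_n}\|\le a_r(1+\omega(t_n))$. The sequence $\lambda_nx_{\lambda_n}$ is therefore bounded in $V$. It tends to $0$ in $H$, hence weakly in $V$.

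Let $\xi\in V^*$ be a subgradient at $x$ of the continuous convex function $F(x,\cdot)$ on $V$. By (2),
$$|x-x_{\lambda_n}|^2\le\lambda_n\,\xi(x-x_{\lambda_n})\to0.$$
Thus $V\subseteq\overline{D(A^F)}$. □

**Definition 2.4** A set $K\subseteq H$ is *$V$-admissible* if it is closed and convex, $\overline{K\cap V}=K$, and $K$ is contained neither in $V$ nor in a closed hyperplane of $H$.

**Corollary 2.5** *Let $F$ be a maximal monotone bifunction on $V$, with each $F(x,\cdot)$ convex and $\|\cdot\|$-continuous. Then $K=\overline{D(A^F)}$ is $V$-admissible.*

*Proof* The set $K$ is closed and convex, and $D(A^F)\subseteq K\cap V$. By Proposition 2.2, it remains to exclude $K\subseteq V$.

In that case, Baire's theorem gives $z\in K$ and $\rho,N>0$ such that $\|y\|\le N$ for all $y\in K$ with $|y-z|\le\rho$. For arbitrary $y\in K$, apply this to $z$ and to $z+t(y-z)$, where $t=\rho/(\rho+|y-z|)$. We get
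$$\|y-z\|\le2N(1+|y-z|/\rho).$$
Proposition 2.3 with $\omega=0$ now gives $K=H$. Hence $V=H$, a contradiction. □

## 3 Gradients with a linear left inverse

In this section $K$ is a $V$-admissible set containing $0$. A *$K$-subspace* is the linear span of finitely many points of $K\cap V$. If $Y$ is a $K$-subspace, then $K\cap Y$ has nonempty interior in $Y$.

Choose $u_m\in(K\cap V)\setminus\{0\}$ converging in $H$ to a point of $K\setminus V$. Then $\|u_m\|\to\infty$. The vectors $w_m=u_m/\|u_m\|$ tend to $0$ in $H$, and hence weakly in $V$. Pass to a subsequence for which the $V$-orthogonal projection of $w_m$ on the span of its predecessors has norm at most $1/(2m)$. The Gram–Schmidt process then gives a $V$-orthonormal sequence $(b_m)$, and we have
$$\|w_m\|=1,\qquad|w_m|\to0,\qquad\|w_m-b_m\|\to0.\tag{3}$$
Since $0\in K$ and $\|u_m\|\to\infty$, for all $M\ge0$ and $\delta>0$ we also have
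$$[0,M]w_m\subseteq\delta K\quad\text{for all large }m.\tag{4}$$

The first lemma stores a given scalar function in the $b_m$-coordinate of a gradient that is small in $H$.

**Lemma 3.1** *Let $\pi$ be the $H$-orthogonal projection onto a $K$-subspace $Y$. Let $c:H\to[0,\infty)$ be continuous with $c=c\circ\pi$, and let $R>0$ and $0<\eta\le1$. For every sufficiently large $m$ there is a convex $C^2$ function $\chi:H\to\mathbb R$ with $\chi(0)=0$ such that:*

*(a) $\nabla\chi(p)\in(\eta K)\cap(Y+\mathbb Rw_m)$, $|\nabla\chi(p)|\le\eta$ and $\nabla^2\chi(p)\le\eta I$ for all $p$;*

*(b) $\|\nabla\chi(p)-c(p)b_m\|\le\eta$ for $|p|\le R$;*

*(c) $\|\nabla\chi(p)\|\le1+\max_{|q|\le|p|}c(q)$ for all $p$.*

*Proof* Let $B=\{y\in Y:|y|\le R\}$ and $M=\max_Bc$. Choose $\rho>0$ such that $|c(y)-c(y')|\le\eta/8$ whenever $y,y'\in B$ and $|y-y'|\le2\rho$. Let $y_1,\dots,y_N\in B$ be a $\rho$-net of $B$. For $\tau>0$, define on $Y\times\mathbb R$
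$$\Psi(y,s)=\log\sum_{i=1}^N\exp\Bigl(\tau\bigl(2\langle y_i,y\rangle-|y_i|^2\bigr)+c(y_i)s\Bigr).$$
This function is smooth and convex, its first and second derivatives are bounded, and $0\le\partial_s\Psi\le M$.

The number $\partial_s\Psi(y,0)$ is the average of the $c(y_i)$ with weights proportional to $e^{-\tau|y-y_i|^2}$. For $y\in B$, the indices with $|y-y_i|>2\rho$ have total weight at most $Ne^{-3\tau\rho^2}$. We can therefore fix $\tau$ so that
$$\forall y\in B,\qquad|\partial_s\Psi(y,0)-c(y)|\le\eta/4.\tag{5}$$

The set $U=\{y\in Y\cap\frac\eta2K:\ \|y\|\le\eta/4\}$ has an interior point $y_0$ relative to $Y$. Fix $\varepsilon>0$ so small that $y_0+\varepsilon\nabla_y\Psi$ takes all its values in $U$ and $2\varepsilon\nabla^2\Psi\le\eta I$ everywhere. Put
$$\chi(p)=\langle y_0,p\rangle+\varepsilon\Psi\bigl(\pi p,\varepsilon^{-1}\langle w_m,p\rangle\bigr)-\varepsilon\Psi(0,0).$$
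With the derivatives of $\Psi$ evaluated at $(\pi p,\varepsilon^{-1}\langle w_m,p\rangle)$,
$$\nabla\chi(p)=(y_0+\varepsilon\nabla_y\Psi)+(\partial_s\Psi)w_m\in U+[0,M]w_m.\tag{6}$$

By (3) and (4), for large $m$ we have $[0,M]w_m\subseteq\frac\eta2K$, $M|w_m|\le\eta/2$ and $|w_m|\le\varepsilon$. By the last inequality, the linear map $p\mapsto(\pi p,\varepsilon^{-1}\langle w_m,p\rangle)$ has norm at most $\sqrt2$. This proves (a).

As $m\to\infty$, $\varepsilon^{-1}\langle w_m,p\rangle$ tends to $0$ uniformly for $|p|\le R$. By (5), for large $m$ we thus have $|\partial_s\Psi-c(p)|\le\eta/2$ on this ball. We also have $M\|w_m-b_m\|\le\eta/4$ for large $m$. Together with (6), these estimates give (b).

Finally, (c) follows from (b) if $|p|\le R$, and from (6) if $|p|>R$. □

The second lemma enlarges the range of a gradient without changing it on a given ball.

**Lemma 3.2** *Let $g:H\to\mathbb R$ be convex and $C^2$, with bounded gradient. Given $k\in H$ and $R,\eta>0$, there is a convex $C^2$ function $h\ge g$ such that:*

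*(a) $h(p)=g(p)$ and $\nabla h(p)=\nabla g(p)$ for $|p|\le R$;*

*(b) $\nabla h(p)$ lies on the segment $[\nabla g(p),k]$ and $\nabla^2h(p)\le\nabla^2g(p)+\eta I$ for all $p$;*

*(c) $h-\langle k,\cdot\rangle$ is bounded below.*

*Proof* Choose a convex $C^2$ function $\theta$ on $\mathbb R$ that vanishes on $(-\infty,0]$, has derivative $1$ near $+\infty$, and satisfies $\theta''\sup_p|k-\nabla g(p)|^2\le\eta$. Let $M=\sup_{|p|\le R}(\langle k,p\rangle-g(p))$ and
$$h=g+\theta(\langle k,\cdot\rangle-g-M).$$
Then
$$\nabla h=(1-\theta')\nabla g+\theta'k,\qquad\nabla^2h=(1-\theta')\nabla^2g+\theta''\,(k-\nabla g)\otimes(k-\nabla g).$$
All assertions follow, because $\theta\ge0$, $0\le\theta'\le1$, and $\theta(t)-t$ is bounded below. □

**Proposition 3.3** *Let $K$ be $V$-admissible with $0\in K$, and let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(t)/t\to\infty$ as $t\to\infty$. There exist a convex function $\psi:H\to\mathbb R$ with nonexpansive gradient, a bounded linear operator $Q:V\to H$, and a constant $a$ such that $\nabla\psi(H)\subseteq V$, $\overline{\nabla\psi(H)}=K$, and*
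$$\forall p\in H,\qquad Q\nabla\psi(p)=p,\qquad\|\nabla\psi(p)\|\le a+\omega(|p|).$$

*Proof* 1) *Preliminary choices.* The span of $K\cap V$ is dense in $H$, so it contains an orthonormal basis $(e_j)_{j\ge1}$ of $H$. Let $P_n$ be the orthogonal projection onto $H_n=\operatorname{span}\{e_1,\dots,e_n\}$, with $P_0=0$. Choose $k_n\in((1-2^{-n})K)\cap V$ so that every point of $K$ is a cluster point of $(k_n)$. Define
$$L_0=0,\qquad L_n=L_{n-1}+2n\bigl(1+2^n(1+2L_{n-1})\bigr)+\|k_n\|.$$
Choose $0=R_0<R_1<R_2<\cdots$ tending to infinity so that
$$\omega(t)\ge(L_{n+1}+1)(1+t)\qquad\text{for }t\ge R_n,\ n\ge1.\tag{7}$$

We shall select pairwise distinct integers $m(i,j,\sigma)$, for $1\le j\le i$ and $\sigma=\pm1$. They determine operators $Q_n:V\to H_n$ by $Q_0=0$ and
$$Q_nx=\sum_{i=1}^n\sum_{j=1}^i\sum_{\sigma=\pm1}\sigma\,2^{j-i}\,(x,b_{m(i,j,\sigma)})_V\,e_j.$$
For each $j$ we have $\sum_{i\ge j}\sum_\sigma4^{j-i}=8/3$. The inequalities of Cauchy–Schwarz and Bessel give $|Q_nx|\le2\|x\|$, whatever integers are selected. The same estimate, applied to tails, shows that $Q_n$ converges pointwise to a bounded operator $Q:V\to H$.

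2) *The induction.* Along with these integers, we construct $K$-subspaces $Y_n$ and convex $C^2$ functions $\psi_n$, with $\psi_n(0)=0$, such that:

- (i) $\nabla^2\psi_n\le(1-2^{-n})I$;
- (ii) $\nabla\psi_n(H)$ is a bounded subset of $((1-2^{-n})K)\cap Y_n$;
- (iii) $\|\nabla\psi_n(p)\|\le L_n(1+|p|)$ for all $p$;
- (iv) $|Q_n\nabla\psi_n(p)-P_np|\le4^{-n}$ for $|p|\le R_n$.

Start with $\psi_0=0$ and $Y_0=\{0\}$. Given stage $n-1$, put
$$r_n(p)=P_np-Q_{n-1}\nabla\psi_{n-1}(p)\in H_n,$$
$$c_{j,\sigma}(p)=2^{n-j}\max\{0,\sigma\langle r_n(p),e_j\rangle\}\qquad(1\le j\le n,\ \sigma=\pm1).$$
Let $Y$ be a $K$-subspace containing $Y_{n-1}+H_n$, and let $\pi$ be the orthogonal projection onto $Y$. By (ii), $\psi_{n-1}$ is constant in the directions orthogonal to $Y$. Hence $c_{j,\sigma}=c_{j,\sigma}\circ\pi$. By (iii),
$$c_{j,\sigma}(p)\le2^n(1+2L_{n-1})(1+|p|).\tag{8}$$

Choose $2n$ distinct unused integers $m(n,j,\sigma)$, each large enough for Lemma 3.1 to apply to $c_{j,\sigma}$ with $R=R_n$ and $\eta=4^{-n-1}/(2n)$. The functionals $(\cdot,b_m)_V$ tend to $0$ uniformly on bounded subsets of the finite-dimensional space $Y_{n-1}$. So we may also require that
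$$\sup_{p\in H}|(Q_n-Q_{n-1})\nabla\psi_{n-1}(p)|\le\tfrac12\,4^{-n}.\tag{9}$$

Let $\chi_n$ be the sum of the $2n$ functions provided by Lemma 3.1, and let
$$d_n(p)=\sum_{j,\sigma}c_{j,\sigma}(p)\,b_{m(n,j,\sigma)}.$$
Then $Q_nd_n(p)=r_n(p)$. Everywhere on $H$ we have
$$\nabla\chi_n\in4^{-n-1}K,\qquad|\nabla\chi_n|\le4^{-n-1},\qquad\nabla^2\chi_n\le4^{-n-1}I.\tag{10}$$
Moreover,
$$\|\nabla\chi_n(p)-d_n(p)\|\le4^{-n-1}\qquad\text{for }|p|\le R_n.\tag{11}$$

Let $\psi_n$ be the function given by Lemma 3.2 for $g=\psi_{n-1}+\chi_n$, $k=k_n$, $R=R_n$ and $\eta=4^{-n-1}$. Let $Y_n$ be spanned by $Y$, $k_n$ and the vectors $w_{m(n,j,\sigma)}$.

Properties (i) and (ii) follow from (10) and Lemma 3.2(b), since $K$ is convex and contains $0$. Property (iii) follows from (8), Lemma 3.1(c), Lemma 3.2(b) and the definition of $L_n$. For $|p|\le R_n$ we have $\nabla\psi_n(p)=\nabla\psi_{n-1}(p)+\nabla\chi_n(p)$, and therefore
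$$Q_n\nabla\psi_n(p)-P_np=(Q_n-Q_{n-1})\nabla\psi_{n-1}(p)+Q_n\bigl(\nabla\chi_n(p)-d_n(p)\bigr).$$
Now (9) and (11) give (iv).

3) *Convergence in $H$.* On any fixed ball, $\psi_n-\psi_{n-1}=\chi_n$ for large $n$. By (10) and $\chi_n(0)=0$, the functions $\psi_n$ and their gradients converge uniformly on bounded sets. The limit $\psi$ is convex and $C^1$. Its gradient is nonexpansive by (i), and takes values in $K$ by (ii).

On all of $H$,
$$\psi_i\ge\psi_{i-1}+\chi_i\ge\psi_{i-1}+\langle\nabla\chi_i(0),\cdot\rangle.$$
Thus $\psi\ge\psi_n+\langle z_n,\cdot\rangle$, where $z_n=\sum_{i>n}\nabla\chi_i(0)$ tends to $0$ in $H$. By Lemma 3.2(c),
$$k_n+z_n\in\operatorname{dom}\psi^*\subseteq\overline{D(\partial\psi^*)}=\overline{\nabla\psi(H)}.$$
The choice of $(k_n)$ gives $\overline{\nabla\psi(H)}=K$.

4) *Convergence in $V$.* Let $n\ge1$, $|p|\le R_n$ and $i>n$. By (iv), $r_i(p)$ is the sum of $\langle p,e_i\rangle e_i$ and a vector of $H_{i-1}$ of norm at most $4^{1-i}$. Consequently
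$$\|d_i(p)\|^2=\sum_{j=1}^i4^{i-j}\langle r_i(p),e_j\rangle^2\le\langle p,e_i\rangle^2+4^{1-i}.$$
The vectors $d_i(p)$ are mutually orthogonal in $V$. Hence $\sum_{i>n}d_i(p)$ converges in $V$, and its norm is at most $(|p|^2+1/3)^{1/2}$.

By (11), the sequence $\nabla\psi_i(p)$ converges in $V$, necessarily to $\nabla\psi(p)$, and
$$\|\nabla\psi(p)-\nabla\psi_n(p)\|\le1+|p|.$$
The operators $Q_i$ are uniformly bounded and converge pointwise to $Q$. So (iv) yields
$$Q\nabla\psi(p)=\lim_iQ_i\nabla\psi_i(p)=\lim_iP_ip=p.$$

Finally, (iii) gives $\|\nabla\psi(p)\|\le(L_n+1)(1+|p|)$ for $|p|\le R_n$. If $R_n<|p|\le R_{n+1}$ with $n\ge1$, this estimate at level $n+1$ and (7) give $\|\nabla\psi(p)\|\le\omega(|p|)$. We may therefore take $a=(L_1+1)(1+R_1)$. □

## 4 Bifunctions on a Gelfand triple

A linear left inverse of a gradient produces a bifunction by an explicit formula.

**Lemma 4.1** *Let $C$ be a linear subspace of $H$, and let $\psi:H\to\mathbb R$ be convex and $C^1$ with $\nabla\psi(H)\subseteq C$. Let $Q:C\to H$ be a linear map with $Q\nabla\psi(p)=p$ for all $p$. Then*
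$$F(x,y)=\langle Qx,y\rangle-\langle Qy,x\rangle+\psi(Qy)-\psi(Qx)\tag{12}$$
*is a maximal monotone bifunction on $C$, concave in $x$ and convex in $y$. Moreover, $A^F=\partial\psi^*$ is the restriction of $Q$ to $\nabla\psi(H)$.*

*Proof* Concavity and convexity are clear. Also $F(x,y)=-F(y,x)$, so $F$ is monotone. If $x=\nabla\psi(p)$, then $Qx=p$, and for every $y\in C$,
$$F(x,y)-\langle p,y-x\rangle=\psi(Qy)-\psi(p)-\langle\nabla\psi(p),Qy-p\rangle\ge0.$$
Thus the monotone operator $A^F$ extends the maximal monotone operator $(\nabla\psi)^{-1}=\partial\psi^*$, and the two coincide. □

We say that a bifunction on $V$ is of *smooth mixed type* if
$$F(x,y)=\beta(x,y)+f(y)-f(x),\tag{13}$$
where $\beta$ is a bounded skew-symmetric bilinear form on $V$, and $f:V\to\mathbb R$ is convex with Lipschitz derivative $f':V\to V^*$. In that case
$$Sx=\beta(x,\cdot)+f'(x)$$
defines a Lipschitz monotone operator $S:V\to V^*$. Since $Sx$ is the only subgradient in $V^*$ of $F(x,\cdot)$ at $x$, the operator $A^F$ is the part of $S$ in $H$.

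**Theorem 4.2** *For $K\subseteq H$, the following are equivalent:*

*1) $K$ is $V$-admissible.*

*2) $K=\overline{D(A^F)}$ for a maximal monotone bifunction $F$ on $V$ of smooth mixed type.*

*3) $K=\overline{D(A^F)}$ for a maximal monotone bifunction $F$ on $V$ such that each $F(x,\cdot)$ is convex and $\|\cdot\|$-continuous.*

*Suppose these hold, and let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(t)/t\to\infty$ as $t\to\infty$. Then $F$ in 2) can be chosen so that $A^F$ is the subdifferential of a proper l.s.c. convex function on $H$ and, for some constant $a$,*
$$\forall(x,x^*)\in\operatorname{gr}A^F,\qquad\|x\|\le a+\omega(|x^*|).\tag{14}$$

*Proof* Clearly 2) implies 3), and 3) implies 1) by Corollary 2.5.

Assume 1), and suppose first that $0\in K$. Take $\psi$ and $Q$ from Proposition 3.3, and define $F$ on $V$ by (12). It has the form (13) with
$$\beta(x,y)=\langle Qx,y\rangle-\langle Qy,x\rangle,\qquad f=\psi\circ Q.$$
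The form $\beta$ is bounded and $f'$ is Lipschitz, because $Q$ is bounded and $\nabla\psi$ is nonexpansive. By Lemma 4.1, $F$ is maximal monotone and
$$\operatorname{gr}A^F=\operatorname{gr}\partial\psi^*=\{(\nabla\psi(p),p):p\in H\}.$$
Proposition 3.3 gives $\overline{D(A^F)}=K$ and (14).

In general, choose $k\in K\cap V$, construct $F_0$ for the $V$-admissible set $K-k$, and set $F(x,y)=F_0(x-k,y-k)$. This bifunction has the form (13), with the same $\beta$ and with $f$ replaced by $f(\cdot-k)-\beta(k,\cdot)$. Since $A^F(x)=A^{F_0}(x-k)$, all assertions follow. □

Together with Proposition 2.3, the theorem determines which a priori estimates force density. For nondecreasing $\omega$, estimate (14) implies $\overline{D(A^F)}=H$ for all bifunctions as in 3) if and only if $\liminf_{t\to\infty}\omega(t)/t<\infty$. For instance, $\omega(t)=t$ suffices and $\omega(t)=t\log(2+t)$ does not. The "only if" part uses a $V$-admissible set other than $H$, which the next example supplies.

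**Example 4.3** Compact $V$-admissible sets always exist. Let $(e_j)$ be an orthonormal basis of $H$ contained in $V$, and let $u_m\in V$ converge in $H$ to a point outside $V$. The closed convex hull of $0$, the points $e_j/j$ and the points $u_m$ is compact and $V$-admissible. Hence for every $V$ there is a Lipschitz monotone operator $S:V\to V^*$ whose part in $H$ is maximal monotone and has a relatively compact domain.

For $H=L^2(0,1)$ and $V=H_0^1(0,1)$, the closed unit ball of $H$ and the cone of nonnegative functions are also $V$-admissible.

**Remark 4.4** Both terms of (13) are needed when $K\ne H$. If $f=0$, then $D(A^F)$ is a linear subspace, and it is dense by Proposition 2.2.

If $\beta=0$, then $F$ satisfies $F(y,x)+F(x,z)+F(z,y)\le0$ for all $x,y,z$. For any maximal monotone bifunction with this property, and any $(z,z^*)\in\operatorname{gr}A^F$,
$$F(x_\lambda,x)\le-F(x,z)-\langle z^*,x_\lambda-z\rangle.$$
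The right side is bounded as $\lambda\to0$, so (2) gives (1).

Thus, for $K\ne H$, the subdifferential in Theorem 4.2 is generated by no cyclically monotone bifunction on $V$. Compare [3, Example 5.4], where one particular bifunction generating a subdifferential fails to be cyclically monotone.

## 5 Bifunctions defined on the whole space

When no continuity is required, only the hyperplane restriction of Proposition 2.2 remains.

**Theorem 5.1** *Let $K\subseteq H$. There is a maximal monotone bifunction $F:H\times H\to\mathbb R$, convex in its second variable and with $\overline{D(A^F)}=K$, if and only if $K$ is closed, convex and contained in no closed hyperplane. In that case $F$ can be chosen skew-symmetric, concave in its first variable, and $C^1$ on every finite-dimensional subspace of $H\times H$.*

*Proof* Necessity follows from Proposition 2.2 and the convexity of $\overline{D(A^F)}$.

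For the converse we may assume, after a translation, that $0\in K$. Let $(k_n)$ be dense in $K$ and put $E_n=\operatorname{span}\{k_1,\dots,k_n\}$. The union of these subspaces is dense in $H$. Each $K\cap E_n$ is nowhere dense in $K$, since otherwise convexity would give $K\subseteq E_n$. By Baire's theorem there is $z\in K\setminus\bigcup_nE_n$. Choose $v_n\perp E_n$ with $\langle v_n,z\rangle=1$, and define
$$V=\Bigl\{x\in H:\ \|x\|^2:=|x|^2+\sum_n\langle v_n,x\rangle^2<\infty\Bigr\}.$$
This is the domain of a closed operator from $H$ to $\ell_2$, with its graph norm, so it is a Hilbert space. It contains every $E_n$ but not $z$. Hence $V$ is dense in $H$, $V\ne H$, and $K$ is $V$-admissible.

Take $\psi$ and $Q$ from Proposition 3.3, say with $\omega(t)=t^2$. Extend $Q$ to a linear map on $H$ by means of a Hamel basis, and apply Lemma 4.1 with $C=H$. Linear maps are continuous on finite-dimensional subspaces, so (12) is $C^1$ on such subspaces. □

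Taking $K$ compact shows that the semicontinuity assumption in [3, Corollary 4.3] cannot be removed, or replaced by continuous differentiability on finite-dimensional subspaces, even when $C$ is the whole space. The same example shows that measurability cannot be removed from Proposition 2.1.

Closedness of $C$ cannot be removed from Proposition 2.1 either. In Theorem 4.2, each sublevel set of $F(x,\cdot)$ meets each closed ball of $V$ in a weakly compact set. These sublevel sets are therefore $F_\sigma$ in $H$, so $F(x,\cdot)$ is Borel measurable for the topology of $H$.

We end with a consequence for constrained equilibrium problems. By [3, Proposition 4.8], the restriction $F_M$ of a maximal monotone bifunction to a closed convex set $M\subseteq C$ is maximal monotone if $0\in\operatorname{int}(M-D(A^F))$. Here $D(A^F)$ cannot be replaced by $C$, even for saddle functions.

**Example 5.2** Let $F$ be the bifunction constructed in Theorem 5.1 for a compact $K$. Let $M$ be any closed ball of positive radius disjoint from $K$. Then $M-C=H$, but $D(A^{F_M})=\emptyset$.

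Indeed, suppose that $x^*\in A^{F_M}(x)$. The directional derivative $\xi$ of $F(x,\cdot)$ at $x$ is a linear functional on $H$, and $\xi(y-x)\ge\langle x^*,y-x\rangle$ for $y\in M$. Being bounded below on a ball, $\xi$ is continuous. Convexity gives $F(x,y)\ge\xi(y-x)$ for all $y\in H$. Thus $x\in D(A^F)\subseteq K$, a contradiction.

In particular, the equilibrium problem for $F$ on $M$ has no solution, and neither has any of its perturbations by a continuous linear functional.
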